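# Universality of Bayesian Coresets via Nonlinear Carathéodory Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset describes a posterior by a small weighted subset of the data. But existing theory does not say which posteriors have such a description, or how much is lost by choosing it over a variational approximation or some other summary. This work shows that almost nothing is lost, with no convexity, smoothness, identifiability, or asymptotic assumptions. Suppose that a continuously fitted variational family with $k$ parameters approximates the posteriors of all nearby reweightings of the data to KL error $\varepsilon$. We prove that some coreset of $k+1$ points then satisfies $\mathrm{KL}(\text{posterior}\,\|\,\text{coreset posterior})\le\varepsilon$. Both the size and the error are sharp. An arbitrary $B$-bit summary similarly yields a coreset of $O(B)$ points, with a loss in accuracy that is logarithmic in the dataset size and is unavoidable. It follows that the optimal coreset size is the metric entropy of the reweighted posteriors, up to logarithmic factors in size and accuracy. We also give one algorithm, a sequence of convex projections, that competes with every summary without having access to any of them.

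## 1 Introduction

Scalable Bayesian inference usually passes through a compressed description of the posterior. Variational and Laplace approximations keep a few parameters. Approximate sufficient statistics keep a few sums (Huggins et al., 2017), and pseudocoresets keep a few synthetic observations (Manousakas et al., 2020). Bayesian coresets (Huggins et al., 2016) keep a weighted subset of the actual data. They are convenient because the result is again a posterior in the original model. They also appear to be the least flexible of these formats.

Campbell and Broderick (2018) advocated coresets as a remedy for the unreliable uncertainty estimates of variational methods. Their greedy iterative geodesic ascent (GIGA) has an error that decays geometrically in the coreset size. But that error is measured in a norm on log-likelihoods, and the rate depends on an unquantified constant of the dataset. Later work controls the posterior itself, for special models or under an alignment assumption. These results leave two basic questions open. Which posteriors have small coresets? And can another kind of summary be much smaller?

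In this work we answer both questions for general models. A variational approximation with $k$ parameters that remains accurate under reweighting of the data is matched by a coreset of $k+1$ points (Theorem 3.1). The hypothesis uses the direction of KL divergence that variational inference minimizes, which tolerates underestimated uncertainty. The conclusion is in the opposite direction, which penalizes it. Arbitrary summaries are matched up to a logarithmic loss in accuracy (Theorem 3.2), and this characterizes the optimal coreset size by metric entropy (Corollary 3.3). A single algorithm attains the size bounds up to constants, with a comparable logarithmic loss in accuracy (Theorem 3.4). The paper ends with consequences for standard methods and with examples showing that the bounds are sharp.

## 2 Bayesian Coresets

### 2.1 Background

Let $\pi_0$ be a prior on a measurable space $\Theta$, and let $\mathcal L_n(\theta)=\log p(y_n\mid\theta)\in\mathbb R$ be the log-likelihoods of $N\ge2$ observations. A *reweighting* is an element of

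$$\mathcal W=\Big\{w\in\mathbb R^N: w\ge0,\ \sum_n w_n=N\Big\}.$$

Write $\mathcal L(w)=\sum_n w_n\mathcal L_n$. The reweighted posterior has $\pi_0$-density

$$\pi_w=\frac{e^{\mathcal L(w)}}{Z(w)},\qquad Z(w)=\int e^{\mathcal L(w)}\,d\pi_0 .$$

The exact posterior is $\pi=\pi_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. A coreset of size $M$ is a weight vector with $\|w\|_0\le M$.

Our standing assumption is that $Z$ is finite on $\mathcal W$. This holds for any proper prior and bounded likelihood. Since $e^{\mathcal L(w)}\le\sum_n e^{N\mathcal L_n}$, dominated convergence shows that $Z(w)$ and $\sqrt{\pi_w}\in L^2(\pi_0)$ are continuous in $w$. We measure error by

$$D(w):=\mathrm{KL}(\pi\,\|\,\pi_w)=\log Z(w)-\log Z(\mathbf 1)-\mathbb E_\pi\,\mathcal L(w-\mathbf 1).\tag{1}$$

The expectation is finite because $\mathbf 1\pm t(w-\mathbf 1)\in\mathcal W$ for small $t>0$, so $\mathcal L(w-\mathbf 1)$ has exponential moments under $\pi$. Thus $D$ is continuous, convex, and nonnegative, with $D(\mathbf 1)=0$. We also use the Hellinger metric $H$, defined by $H^2(p,q)=1-\int\sqrt{pq}$. It satisfies $H^2\le \mathrm{TV}$ and $2H^2\le\mathrm{KL}$.

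The closest earlier results bound the KL error of a random subsample with optimized weights. Chen et al. (2022) treat the Gaussian location model. Naik et al. (2022) obtain size of order $d\log N$ for $d$-dimensional exponential families, and asymptotically for smooth, strongly log-concave models. Campbell (2024) obtains bounded error at polylogarithmic size in more general models, assuming that a random log-likelihood is well aligned with the current residual. He also proves asymptotic lower bounds. These works analyze constructions that are cheaper than ours. They do not characterize coreset size or compare it with general summaries.

For *linear* approximation problems, such comparisons have a long history. Carathéodory's theorem preserves $k$ sums with $k+1$ points. Low-discrepancy colorings give coresets by repeated halving (see Karnin and Liberty, 2019), and discrepancy bounds the space needed for approximate range counting (Wei and Yi, 2018). Entropy numbers control greedy approximation in Hilbert space (Li and Siegel, 2024). In each case the error is a seminorm of $w-\mathbf 1$. Posterior error is not of this form, and fitted variational parameters are not linear in $w$. Our proofs use topological arguments in place of linear algebra.

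### 2.2 Posterior Summaries

A single posterior can be written into a decoder and then "summarized" with no bits at all. A meaningful summary must therefore work for some set of inputs. We ask only that it work for reweightings whose posteriors are already close to $\pi$, namely those in

$$\mathcal W_r=\{w\in\mathcal W: D(w)\le r\}.$$

**Definition 2.1.** A *summary* on $U\subseteq\mathcal W$ consists of an encoder $\phi$ defined on $U$ and a probability distribution $q_c$ on $\Theta$ for each value $c$ of $\phi$. It has $k\ge1$ *parameters* if $\phi:U\to\mathbb R^k$ is continuous. It has $B\ge1$ *bits* if $\phi$ is any map $U\to\{0,1\}^B$. Its *variational error* and *Hellinger error* are

$$\sup_{w\in U}\mathrm{KL}(q_{\phi(w)}\,\|\,\pi_w)\qquad\text{and}\qquad\sup_{w\in U}H^2(q_{\phi(w)},\pi_w).$$

Continuity prevents one real number from encoding arbitrarily many, as in the manifold widths of DeVore et al. (1989). The encoder and decoder may depend on the model and the data in any way, and neither needs to be computable.

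## 3 Universality of Coresets

In this section we convert summaries into coresets. Section 3.1 collects the geometric tools. Section 3.2 treats variational error with a fixed point argument, and Section 3.3 treats Hellinger error by halving. Section 3.4 proves a converse, and Section 3.5 analyzes the algorithm.

**Theorem 3.1.** *Let $0\le\varepsilon<r$. If a $k$-parameter summary on $\mathcal W_r$ has variational error at most $\varepsilon$, then some $w\in\mathcal W$ satisfies*

$$\|w\|_0\le k+1,\qquad \mathrm{KL}(\pi\,\|\,\pi_w)\le\varepsilon .$$

*Suppose instead that its encoder satisfies $\mathrm{KL}(\pi_v\|\pi_{v'})\le\varepsilon$ whenever $\phi(v)=\phi(v')$. Then some $w$ with $\|w\|_0\le k+1$ satisfies $\mathrm{KL}(\pi\|\pi_w)+\mathrm{KL}(\pi_w\|\pi)\le\varepsilon$.*

The constant summary $q=\pi$ has variational error at most $r$ on $\mathcal W_r$. So any strict improvement on this trivial bound produces a coreset. The next theorem needs only Hellinger accuracy, which is implied by accuracy in total variation or in either direction of KL.

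**Theorem 3.2.** *Let $0<\varepsilon\le1/2$, and consider summaries on $\mathcal W_{2\varepsilon}$. There is $w\in\mathcal W$ with $\mathrm{KL}(\pi\|\pi_w)\le\varepsilon$ and*

1. *$\|w\|_0\le k+1$, if a $k$-parameter summary has Hellinger error at most $\varepsilon/(5\log_2 4N)$;*
2. *$\|w\|_0\le 26B+1$, if a $B$-bit summary has Hellinger error at most $\varepsilon/(45\log_2 4N)$;*
3. *$\|w\|_0\le112B$, if for each $j\ge0$ a $2^jB$-bit summary has Hellinger error at most $\delta_j>0$, and $\sum_j\delta_j\le\varepsilon/135$.*

Part 3 does not involve $N$. If summary error decays as $B^{-\alpha}$, then coreset error decays as $M^{-\alpha}$. If it decays as $\nu^B$, then coreset error decays as $\nu^{M/112}$. Geometric decay of the posterior error is therefore available to coresets whenever it is available to any encoding.

For the converse and the algorithm, we assume there is $\Lambda\ge1$ such that

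$$\big|\mathbb E_{\pi_w}\mathcal L_n-\mathbb E_{\pi_{w'}}\mathcal L_n\big|\le\Lambda\qquad\text{for all } n \text{ and } w,w'\in\mathcal W,\tag{2}$$

with all these expectations finite. Only $\log\Lambda$ enters the bounds.

Let $M^\star(\varepsilon)$ be the least $M$ such that every $v\in\mathcal W$ has a coreset $w\in\mathcal W$ of size $M$ with $\mathrm{KL}(\pi_v\|\pi_w)\le\varepsilon$. Let $B^\star(\delta)$ be the least number of bits in a summary on $\mathcal W$ with Hellinger error at most $\delta$. Up to rounding, $B^\star(\delta)$ is the Hellinger metric entropy of $\{\pi_w:w\in\mathcal W\}$ at radius $\sqrt\delta$.

**Corollary 3.3.** *Under (2), for every $0<\varepsilon\le1/2$,*

$$\frac{B^\star(2\varepsilon)}{\lceil\log_2(2\Lambda N^3/\varepsilon)\rceil}\ \le\ M^\star(\varepsilon)\ \le\ 26\,B^\star\!\Big(\frac{\varepsilon}{45\log_2 4N}\Big)+1 .$$

Finally, Algorithm 1 finds a small coreset without being given a summary or its size. Here $\odot$ is the entrywise product, and $\operatorname{clip}$ is the Euclidean projection onto $[-1,1]^N$.

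---

**Algorithm 1: Perturb and Project**

**Require:** $\pi_0$, $(\mathcal L_n)_{n=1}^N$, $\Lambda$, $\varepsilon\in(0,1/2]$

1. $\tau\gets\varepsilon/(4N\Lambda)$, $\ T\gets\lceil512\log(1/\tau)\rceil$, $\ w_0\gets\mathbf 1$
2. **for** $t=1,\dots,T$ **do**
   - ▷ *Propose random deletions and doublings*

     Draw $g_t\sim\mathcal N(0,I_N)$ and set $z_t\gets\operatorname{clip}(g_t)$.
   - ▷ *Find the nearest proposal within the error budget*

     $C_t\gets\{x\in[-1,1]^N:\langle w_{t-1},x\rangle=0,\ D(w_{t-1}\odot(\mathbf 1+x))\le t\varepsilon/(2T)\}$

     $x_t\gets\arg\min_{x\in C_t}\|x-z_t\|_2$
   - ▷ *Update the weights*

     $w_t\gets w_{t-1}\odot(\mathbf 1+x_t)$
3. Obtain $w$ from $w_T$ by zeroing all entries that are at most $\tau$ and adding their total to the largest entry.
4. **return** $w$

---

**Theorem 3.4.** *Under (2), Algorithm 1 always returns $w\in\mathcal W$ with $\mathrm{KL}(\pi\|\pi_w)\le\varepsilon$. If any $k$-parameter or $k$-bit summary on $\mathcal W_\varepsilon$ has Hellinger error at most $\varepsilon/(90T)$, then $\mathbb E\|w\|_0\le Ck$ for a universal constant $C$.*

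The algorithm solves $T=O(\log(N\Lambda/\varepsilon))$ convex programs. They access the model through $D$ and its gradient $(\mathbb E_{\pi_w}\mathcal L_n-\mathbb E_\pi\mathcal L_n)_n$. This removes the combinatorial search over subsets, although the oracle requires inference with dense weights.

### 3.1 The Geometry of Reweighting

The posteriors $\pi_w$ form an exponential family with natural parameter $w$ (Campbell and Beronov, 2019). Averaging weights therefore corresponds to taking a normalized geometric mean of posteriors. We use two standard consequences of this structure.

**Lemma 3.5.** *(a) Suppose $\mathbf 1=\sum_i\alpha_iv_i$ is a convex combination of points of $\mathcal W$, and each $\mathrm{KL}(q\|\pi_{v_i})$ is finite. Then*

$$\sum_i\alpha_i\,\mathrm{KL}(q\,\|\,\pi_{v_i})=\mathrm{KL}(q\,\|\,\pi)+\sum_i\alpha_iD(v_i).\tag{3}$$

*(b) If $w$ is the midpoint of $w^+,w^-\in\mathcal W$, then*

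$$\tfrac12\big(D(w^+)+D(w^-)\big)-D(w)=-\log\big(1-H^2(\pi_{w^+},\pi_{w^-})\big).\tag{4}$$

*Proof.* In $\sum_i\alpha_i\log(\pi/\pi_{v_i})$ the log-likelihoods cancel, so this function is constant. Integrating against $\pi$ shows that the constant is $\sum_i\alpha_iD(v_i)$. Adding $\log(q/\pi)$ and integrating against $q$ gives (3).

For (4), the linear terms in (1) cancel, and $\int\sqrt{\pi_{w^+}\pi_{w^-}}\,d\pi_0=Z(w)/\sqrt{Z(w^+)Z(w^-)}$. ∎

A radial rescaling lets us use summaries that are defined only near $\pi$. The proof of the next lemma is in Appendix A.

**Lemma 3.6.** *Let $X$ be a compact convex set containing $0$. Let $f:X\to[0,\infty)$ be continuous and convex with $f(0)=0$, and let $r>0$. Then*

$$t(x)=\max\{t\in[0,1]:f(tx)\le r\}$$

*is positive and continuous, and $f(t(x)x)<r$ implies $t(x)=1$.*

### 3.2 Greedy Selection at a Fixed Point

Let $S=\{w\in\mathcal W:\|w\|_0\le k+1\}$, a compact set. The key step is the following nonlinear version of Carathéodory's theorem. It is related to necklace splitting (Alon, 1987) and to theorems on barycenters of polytope skeleta (Dobbins, 2015), but it needs only Brouwer's theorem.

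**Lemma 3.7.** *For every continuous $\psi:S\to\mathbb R^k$, there is $c\in\mathbb R^k$ such that $\mathbf 1$ lies in the convex hull of $\psi^{-1}(c)$.*

*Proof.* Suppose not, and let $Q\subset\mathbb R^k$ be a closed cube containing $\psi(S)$. For each $c\in Q$ the fiber $\psi^{-1}(c)$ is compact. By separation, there is $u_c\in\mathbb R^N$ with $\langle u_c,w-\mathbf 1\rangle>0$ on this fiber. For an empty fiber take $u_c=0$. The set

$$U_c=Q\setminus\psi\big(\{w\in S:\langle u_c,w-\mathbf 1\rangle\le0\}\big)$$

is open in $Q$ and contains $c$. Choose a finite subcover and average the vectors $u_c$ with a subordinate partition of unity. This gives a continuous $u:Q\to\mathbb R^N$ with $\langle u(\psi(w)),w-\mathbf 1\rangle>0$ on $S$. By compactness, there is $\eta>0$ such that

$$\langle u(\psi(w)),w-\mathbf 1\rangle\ge\eta\qquad\text{for all }w\in S.\tag{5}$$

Triangulate $Q$ so finely that $\|u(c)-u(c')\|_\infty<\eta/(2N)$ within each simplex. At each vertex $a$, greedily choose an index $n$ minimizing the coordinate $u(a)_n$, and let $s(a)\in\mathcal W$ put all its weight on $n$. Then $\langle u(a),s(a)-\mathbf 1\rangle\le0$.

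Extend $s$ affinely over each simplex. A simplex has at most $k+1$ vertices, so $s$ maps $Q$ continuously into $S$. If $c$ has barycentric coordinates $\lambda_a$, then

$$\langle u(c),s(c)-\mathbf 1\rangle\le\sum_a\lambda_a\|u(c)-u(a)\|_\infty\,\|s(a)-\mathbf 1\|_1<\eta ,$$

since $\|s(a)-\mathbf 1\|_1\le 2N$. By Brouwer's theorem, $\psi\circ s:Q\to Q$ has a fixed point $c$. The point $w=s(c)$ then violates (5). ∎

*Proof of Theorem 3.1.* Apply Lemma 3.6 to $f(x)=D(\mathbf 1+x)$ on $\mathcal W-\mathbf 1$. This gives a continuous map

$$\rho:\mathcal W\to\mathcal W_r,\qquad\rho(w)=\mathbf 1+t(w-\mathbf 1)\cdot(w-\mathbf 1).$$

Lemma 3.7 with $\psi=\phi\circ\rho$ gives a convex combination $\mathbf 1=\sum_i\lambda_iw_i$, with $\lambda_i>0$ and $w_i\in S$, such that the points $v_i=\rho(w_i)$ share one code $c$. Put $t_i=t(w_i-\mathbf 1)$ and choose probabilities $\alpha_i\propto\lambda_i/t_i$. Then $\sum_i\alpha_iv_i=\mathbf 1$, and (3) with $q=q_c$ gives

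$$\sum_i\alpha_iD(v_i)\le\varepsilon .$$

Choose $i$ minimizing $D(v_i)$. Since $D(v_i)\le\varepsilon<r$, Lemma 3.6 gives $t_i=1$. Hence $v_i=w_i\in S$ is the required coreset.

For the second statement, choose $i$ in the same way and apply (3) with $q=\pi_{v_i}$. This gives $\mathrm{KL}(\pi_{v_i}\|\pi)+D(v_i)\le\varepsilon$, and again $v_i=w_i$. ∎

### 3.3 Halving Along Geodesics

Identity (3) is not available for Hellinger error, so we use (4). We write the current weights as the midpoint of two sparser vectors with the same code. The only property of a summary that we need is the following.

Call a continuous map $\phi:U\to\mathbb R^k$ *$\delta$-faithful* if $\phi(v)=\phi(v')$ implies $H^2(\pi_v,\pi_{v'})\le4\delta$. By the triangle inequality, the encoder of a $k$-parameter summary with Hellinger error at most $\delta$ is $\delta$-faithful. Bits are converted to parameters by an argument of Cohen et al. (2022), reproduced in Appendix A.

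**Lemma 3.8.** *If a $B$-bit summary on $U$ has Hellinger error at most $\delta$, then there is a $9\delta$-faithful map $U\to\mathbb R^{26B}$.*

**Lemma 3.9.** *Let $\phi:\mathcal W_r\to\mathbb R^k$ be $\delta$-faithful, where $0<\delta\le1/20$. Let $w\in\mathcal W$ satisfy $2(D(w)+5\delta)\le r$. Then there is an odd continuous map $G:[-1,1]^N\to\mathbb R^{k+1}$ with the following property. Whenever $G(x)=0$, the vectors $w^\pm=w\odot(\mathbf 1\pm x)$ lie in $\mathcal W$ and*

$$\tfrac12\big(D(w^+)+D(w^-)\big)<D(w)+5\delta.\tag{6}$$

*Proof.* On $X=\{x\in[-1,1]^N:\langle w,x\rangle=0\}$ define

$$f(x)=\tfrac12\big(D(w\odot(\mathbf 1+x))+D(w\odot(\mathbf 1-x))\big)-D(w).$$

This function is continuous, convex, even, and nonnegative, with $f(0)=0$. Let $t$ be given by Lemma 3.6 at level $5\delta$, and let $P$ be the Euclidean projection onto $X$. The map $R(x)=t(Px)\,Px$ is odd and continuous.

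Put $v^\pm(x)=w\odot(\mathbf 1\pm R(x))$. Since $D\ge0$, we have $D(v^\pm(x))\le2(D(w)+5\delta)\le r$. We can therefore define the odd continuous map

$$G(x)=\big(\langle w,x\rangle,\ \phi(v^+(x))-\phi(v^-(x))\big).$$

If $G(x)=0$, then $Px=x$, and faithfulness together with (4) gives

$$f(R(x))\le-\log(1-4\delta)<\frac{4\delta}{1-4\delta}\le5\delta .$$

By Lemma 3.6, $R(x)=x$, which proves (6). ∎

The next lemma finds a zero that deletes many observations. Its proof is the Borsuk–Ulam proof of the Hobby–Rice theorem (Pinkus, 1976).

**Lemma 3.10.** *Let $G:[-1,1]^N\to\mathbb R^\ell$ be odd and continuous, and let $I\subseteq[N]$. Then $G$ has a zero $x$ supported in $I$ such that $x_n=\pm1$ for all but at most $\ell$ indices $n\in I$.*

*Proof.* Relabel so that $I=\{1,\dots,m\}$. Given a unit vector $u\in\mathbb R^{\ell+1}$, cut $[0,m]$ into consecutive intervals of lengths $mu_1^2,\dots,mu_{\ell+1}^2$. Let $\sigma_u$ equal $\operatorname{sign}(u_i)$ on the $i$th interval. Set $x_n(u)=\int_{n-1}^n\sigma_u$ for $n\le m$, and $x_n(u)=0$ otherwise.

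The map $u\mapsto G(x(u))$ is odd and continuous from the $\ell$-sphere to $\mathbb R^\ell$, so it has a zero by the Borsuk–Ulam theorem. There are only $\ell$ cuts, so at most $\ell$ coordinates in $I$ differ from $\pm1$. ∎

*Proof of Theorem 3.2.* For part 1, let $\delta=\varepsilon/(5\log_2 4N)\le1/30$. We use only that a $\delta$-faithful map $\mathcal W_{2\varepsilon}\to\mathbb R^k$ exists.

Define the excess size $\xi(w)=(\|w\|_0-k-1)_+$. Let $h(s)=2s$ for $0\le s\le1$ and $h(s)=2+\log_2s$ for $s\ge1$. The function $h$ is increasing and concave, and $h(s/2)=h(s)-1$ for every integer $s\ge1$. The penalized error

$$\Phi(w)=D(w)+5\delta\,h(\xi(w))$$

is lower semicontinuous, so it has a minimizer $w\in\mathcal W$. This minimizer satisfies $D(w)\le\Phi(w)\le\Phi(\mathbf 1)\le5\delta h(N)=\varepsilon$. It remains to show that $\xi:=\xi(w)$ is zero.

Suppose $\xi\ge1$. Then $D(w)+5\delta\le\Phi(w)\le\varepsilon$, so Lemma 3.9 applies with $r=2\varepsilon$. Apply Lemma 3.10 with $I=\operatorname{supp}w$. The resulting zero $x$ has $a_+$ entries equal to $1$ and $a_-$ entries equal to $-1$, where $a_++a_-\ge\xi$. Therefore

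$$\xi(w^+)+\xi(w^-)=(\xi-a_-)_++(\xi-a_+)_+\le\xi .$$

By (6) and the concavity of $h$,

$$\tfrac12\big(\Phi(w^+)+\Phi(w^-)\big)<D(w)+5\delta+5\delta\,h(\xi/2)=\Phi(w).$$

This contradicts minimality and proves part 1. Part 2 follows from the same argument and Lemma 3.8.

For part 3, start from $w=\mathbf 1$ and repeat the following step while $m=\|w\|_0\ge112B$. Take the largest $j$ with $112\cdot2^jB\le m$. Lemma 3.8 gives a $9\delta_j$-faithful map into $\mathbb R^k$, where $k=26\cdot2^jB$. Note that $k+2\le m/4$ and $9\delta_j\le1/30$. Let $G$ be the map from Lemma 3.9, and apply Lemma 3.10 to $x\mapsto(G(x),\sum_nx_n)$ on the support of $w$.

The resulting zero has $b\le k+2$ entries on this support that differ from $\pm1$. Since $\sum_nx_n=0$, we have $|a_+-a_-|\le b$. Together with $a_++a_-+b=m$, this gives $a_\pm\le m/2$. Hence both $w^\pm$ have size at most $m/2+b\le3m/4$. Move to the one with smaller $D$, which increases $D$ by at most $45\delta_j$.

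Each $j$ is used at most three times, because $(3/4)^3<1/2$. The accumulated error, including the allowance for the current step, is thus at most $135\sum_j\delta_j\le\varepsilon$. This justifies every use of Lemma 3.9 and completes the proof. ∎

### 3.4 From Coresets to Bits

*Proof of Corollary 3.3.* For the upper bound, fix $v\in\mathcal W$ and restrict to the face of $\mathcal W$ that contains $v$ in its relative interior. On this face, $\mathrm{KL}(\pi_v\|\pi_w)$ is finite, continuous, and convex in $w$, and it satisfies (4). The updates $w\odot(\mathbf 1\pm x)$ stay in the face. So the proof of Theorem 3.2, part 2, applies with $v$ as the target in place of $\mathbf 1$.

For the lower bound, let $M=M^\star(\varepsilon)$ and $J=\lceil\Lambda N/\varepsilon\rceil$. Given $v$, take a coreset $w$ of size $M$ with $\mathrm{KL}(\pi_v\|\pi_w)\le\varepsilon$. Round its entries up or down to multiples of $1/J$, preserving their sum and the zero entries. The result $w'$ has $\|w-w'\|_1\le N/J$. By (2),

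$$\mathrm{KL}(\pi_w\|\pi_{w'})+\mathrm{KL}(\pi_{w'}\|\pi_w)=\sum_n(w_n-w'_n)\big(\mathbb E_{\pi_w}\mathcal L_n-\mathbb E_{\pi_{w'}}\mathcal L_n\big)\le\varepsilon .$$

The triangle inequality gives $H(\pi_v,\pi_{w'})\le2\sqrt{\varepsilon/2}$. There are at most $(N(NJ+1))^M\le(2\Lambda N^3/\varepsilon)^M$ possible vectors $w'$. Encoding $v$ by $w'$ proves the bound. ∎

### 3.5 Construction Guarantee

Algorithm 1 adapts the projection method of Rothvoss (2017), which Reis and Rothvoss (2020) applied with multiplicative updates to graph sparsification. We need to show that a random proposal is close to $C_t$. This will follow from the odd version of the Gaussian waist theorem of Gromov (2003).

**Theorem 3.11** (Akopyan and Karasev, 2018, Theorem 4.2, Gaussian case). *Let $F:\mathbb R^N\to\mathbb R^\ell$ be odd and continuous with $\ell<N$, and let $g\sim\mathcal N(0,I_N)$. For every $s>0$,*

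$$\mathbb P\big(\operatorname{dist}(g,F^{-1}(0))\le s\big)\ge\mathbb P(\chi^2_\ell\le s^2).$$

**Lemma 3.12.** *Let $\delta=\varepsilon/(10T)$, and suppose there is a $\delta$-faithful map $\mathcal W_\varepsilon\to\mathbb R^k$. Then $\mathbb E\|x_t-z_t\|_2^2\le9(k+1)$ for every $t$.*

*Proof.* Condition on $w_{t-1}$. By induction, $D(w_{t-1})\le5\delta(t-1)$, so $C_t$ is a compact convex set containing $0$. If $N\le k+1$, the claim follows from $\|z_t\|_2^2\le N$. Assume $N>k+1$.

Since $2(D(w_{t-1})+5\delta)\le\varepsilon$, Lemma 3.9 provides a map $G$ for $w_{t-1}$. By (6), each zero $x$ of $G$ has $x\in C_t$ or $-x\in C_t$. Put

$$F=G\circ\operatorname{clip},\qquad f(g)=\operatorname{dist}(\operatorname{clip}(g),C_t).$$

The map $F$ is odd and continuous, the function $f$ is 1-Lipschitz, and

$$\min\{f(g),f(-g)\}\le\operatorname{dist}(g,F^{-1}(0)).$$

Let $s=\sqrt{2(k+1)}\ge2$. By Theorem 3.11 and Markov's inequality, the right side is at most $s$ with probability at least $1/2$. Symmetry then gives $\mathbb P(f\le s)\ge1/4$.

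The Gaussian Poincaré inequality gives $\operatorname{Var}f\le1$. Hence $(\mathbb Ef-s)_+^2/4\le1$, so $\mathbb Ef\le s+2\le2s$. Finally, $\mathbb Ef^2\le4s^2+1\le9(k+1)$. ∎

*Proof of Theorem 3.4.* By construction $D(w_T)\le\varepsilon/2$, and the last step moves the weights by at most $2N\tau$ in $\ell_1$. Nonnegativity of $\mathrm{KL}(\pi_w\|\pi_{w_T})$ gives $\log Z(w)-\log Z(w_T)\le\mathbb E_{\pi_w}\mathcal L(w-w_T)$. With (1) and (2), this yields

$$D(w)\le D(w_T)+\Lambda\|w-w_T\|_1\le\varepsilon .$$

We turn to the size. For either kind of summary, using Lemma 3.8 if needed, the hypothesis of Lemma 3.12 holds in some dimension $k'\le26k$.

Let $\omega(x)=x-x^2/4$. On $[-1,1]$ this function is $3/2$-Lipschitz, has a range of length $2$, and satisfies $1+x\le e^{\omega(x)}$. Writing $E_n=\sum_t(x_{tn}-z_{tn})^2$ and using Cauchy–Schwarz,

$$w_{Tn}=\prod_t(1+x_{tn})\le\exp\Big(\sum_t\omega(z_{tn})+\tfrac32\sqrt{TE_n}\Big).$$

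The $z_{tn}$ are independent and symmetric, with $\mathbb Ez_{tn}^2=1-\sqrt{2/(\pi e)}>1/2$. Thus $\mathbb E\,\omega(z_{tn})<-1/8$, and Hoeffding's inequality gives

$$\mathbb P\Big(\sum_t\omega(z_{tn})>-T/16\Big)\le e^{-T/512}\le 1/N .$$

Outside this event, $E_n\le T/48^2$ implies $w_{Tn}\le e^{-T/32}\le\tau$, so observation $n$ is discarded. Markov's inequality and Lemma 3.12 now give

$$\mathbb E\|w\|_0\le1+\frac{48^2}{T}\sum_n\mathbb E E_n\le1+9\cdot48^2(k'+1).\qquad∎$$

## 4 Examples

In this section we apply the results to common summaries, and then show that the main bounds cannot be improved.

### 4.1 Variational Approximations and Summary Statistics

Let $\Theta=\mathbb R^d$. Suppose a method fits its parameters continuously in $w$ and has variational error $\varepsilon<r$ on $\mathcal W_r$. Theorem 3.1 gives a coreset with $\mathrm{KL}(\pi\|\pi_w)\le\varepsilon$ of the following size.

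| Summary | Coreset size |
|---|---|
| Diagonal Gaussian | $2d+1$ |
| Full Gaussian, variational or Laplace | $d(d+3)/2+1$ |
| Normalizing flow with $k$ parameters | $k+1$ |
| $k$ continuous statistics with any decoder | $k+1$ |

By Pinsker's inequality, every credible set of the coreset posterior then has true posterior probability within $\sqrt{\varepsilon/2}$ of its nominal level. Read in the other direction, Theorems 3.1 and 3.2 turn a lower bound on coreset size into a lower bound against all summaries.

### 4.2 Synthetic Data

Manousakas et al. (2020) showed that synthetic observations can outperform subsets when the data are high-dimensional. Our results limit this advantage to the data dimension and a logarithm, even when negative weights are allowed.

Let the data lie in $[0,1]^{d_y}$ and let $\pi_0$ be proper. Suppose that for every $\theta$, the function $\log p(y\mid\theta)$ is bounded by $K\ge1$ in absolute value and is $K$-Lipschitz in $y$ for the sup norm. A *pseudocoreset* of size $m$ consists of any $m$ points of the cube with weights in $[-N,N]$.

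**Corollary 4.1.** *Let $0<\varepsilon\le1/2$. Suppose each $\pi_v$ with $v\in\mathcal W_{2\varepsilon}$ is within squared Hellinger distance $\varepsilon/(180\log_24N)$ of the posterior of a pseudocoreset of size $m$. Then a nonnegatively weighted subset of $O(m\,d_y\log(NK/\varepsilon))$ observations achieves $\mathrm{KL}(\pi\|\pi_w)\le\varepsilon$.*

*Proof.* We may assume $m\le N$. Let $\delta=\varepsilon/(45\log_24N)$, and round all pseudocoreset coordinates and weights to precision $\delta/(8mNK)$. This changes the total log-likelihood by at most $\delta/4$ uniformly. The log-posterior changes by at most $\delta/2$, so the squared Hellinger change is at most $\delta/4$.

By the triangle inequality, the rounded pseudocoresets form a summary with Hellinger error at most $\delta$. It uses $O(m\,d_y\log(NK/\varepsilon))$ bits, and Theorem 3.2 applies. ∎

### 4.3 Sharpness

The lower bounds below hold for all nonnegative weights, whatever their sum. In particular, the optimal rescaling used by GIGA does not avoid them.

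**Proposition 4.2.**

*(a) For every $k$, some model has a $k$-parameter summary on $\mathcal W$ with zero error, but has no exact coreset of size $k$.*

*(b) For all $M$ and $0<\varepsilon'<\varepsilon$, some model has a constant summary on $\mathcal W$ with variational error at most $\varepsilon$, while every coreset of size $M$ has $\mathrm{KL}(\pi\|\pi_w)\ge\varepsilon'$. The model can also be chosen so that $\mathrm{KL}(\pi_w\|\pi)$ is arbitrarily large for all these coresets.*

*(c) Let $N=2^J$ with $J\ge64$ even, and let $0<\delta\le1/J$. Some model with $|\mathcal L_n|\le1$ has a $\lceil\log_2(J+1)\rceil$-bit summary on $\mathcal W$ with Hellinger error at most $\delta$, while every coreset of size $\sqrt N$ has*

$$\mathrm{KL}(\pi\,\|\,\pi_w)\ge\frac{\delta\log_2N}{96}.$$

Parts (a) and (b) show that the size, the error, and the direction of KL in the first statement of Theorem 3.1 are all forced. Part (c) shows that the logarithm in Theorem 3.2 is necessary. The proofs are in Appendix A.

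## 5 Conclusion

This paper showed that weighted subsets are a universal format for compressing posteriors. They match variational approximations with one data point per parameter, plus one, and they match arbitrary encodings up to a necessary logarithmic loss. Under a mild moment bound, the reweighted posteriors of a model have small coresets precisely when they have small metric entropy.

Two limitations remain. The competing summary must be accurate on nearby reweightings, including fractional ones. And Algorithm 1 uses inference with dense weights, so it does not speed up a single posterior computation. Whether the same guarantee can be achieved while running inference only on small subsets is open.

## A Technical Results and Proofs

*Proof of Lemma 3.6.* Positivity follows from $f(tx)\le tf(x)$. If $t(x)<1$, continuity of $f$ forces $f(t(x)x)=r$, which proves the last assertion.

For continuity, let $x_i\to x$ and pass to a subsequence with $t(x_i)\to t^*$. Then $f(t^*x)\le r$, so $t^*\le t(x)$. Suppose $t^*<t(x)$. Then eventually $t(x_i)<1$, so $f(t^*x)=r$. But convexity gives $f(t^*x)\le (t^*/t(x))\,r<r$, a contradiction. ∎

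*Proof of Lemma 3.8.* Take densities with respect to $\mu=\pi_0+\sum_cq_c$. The map $q\mapsto\sqrt{q/2}$ is an isometry from the Hellinger metric into $L^2(\mu)$. Let $a_c$ be the images of the at most $2^B$ decoded distributions.

We use the Johnson–Lindenstrauss lemma in the form of Dasgupta and Gupta (2003). For $0<\eta<1$, any $n$ points of a Euclidean space map into $\mathbb R^k$ with squared distances preserved to within factors $1\pm\eta$, provided $k\ge4(\eta^2/2-\eta^3/3)^{-1}\log n$. Taking $\eta=3/5$ and rescaling gives a map $F$ into $\mathbb R^{26B}$ with

$$\tfrac12\|a_c-a_{c'}\|\le\|F(a_c)-F(a_{c'})\|\le\|a_c-a_{c'}\| .$$

By Kirszbraun's theorem, $F$ extends to a 1-Lipschitz map on $L^2(\mu)$. Then $\phi(v)=F(\sqrt{\pi_v/2})$ is continuous.

Suppose $\phi(v)=\phi(v')$, and let $c,c'$ be the bit codes of $v,v'$. Then $\|F(a_c)-F(a_{c'})\|\le2\sqrt\delta$, so $\|a_c-a_{c'}\|\le4\sqrt\delta$. Hence $H(\pi_v,\pi_{v'})\le6\sqrt\delta$, which is $9\delta$-faithfulness. ∎

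*Proof of Proposition 4.2.* (a) Take the prior $\mathcal N(0,I_k)$, the likelihood $\mathcal N(\theta,I_k)$, and $N=k+1$ affinely independent observations. On $\mathcal W$ the statistic $\sum_nw_ny_n\in\mathbb R^k$ determines $\pi_w$. For any $w\ge0$, the equality $\pi_w=\pi$ requires $\sum_nw_n(1,y_n)=\sum_n(1,y_n)$. Affine independence then forces $w=\mathbf 1$.

(b) Let $\Theta=\{0,\dots,N\}$ and $a=e^\varepsilon-1$. Give unnormalized prior mass $1$ to the point $0$ and mass $a/N$ to every other point. Let $\mathcal L_n(\theta)=-K\,\mathbb 1[\theta=n]$. The point mass $q$ at $0$ satisfies $\mathrm{KL}(q\|\pi_w)\le\log(1+a)=\varepsilon$ for every $w\ge0$. If $\|w\|_0\le M$, then

$$\pi_w(\{0\})\le\frac1{1+a(1-M/N)},\qquad \pi(\{0\})=\frac1{1+ae^{-K}} .$$

Apply the data processing inequality to the event $\{0\}$ and let $N,K\to\infty$. The resulting lower bound on $\mathrm{KL}(\pi\|\pi_w)$ tends to $\varepsilon$, and the one on $\mathrm{KL}(\pi_w\|\pi)$ tends to infinity, uniformly in $w$.

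(c) Let $a=\delta/3$. The space $\Theta$ consists of a point $0$ and all pairs $(j,A)$, where $j\in[J]$ is a level and $A\subseteq[N]$. Give unnormalized prior mass $1$ to the point $0$ and mass $a$ to each level. Within level $j$, let $A$ contain each index independently with probability $2^{-j}$. Set $\mathcal L_n(0)=0$ and $\mathcal L_n(j,A)=-\mathbb 1[n\in A]$.

For $w\ge0$, put $m(w)=\sum_n(1-e^{-w_n})$. The average of $e^{\mathcal L(w)}$ over level $j$ is

$$\zeta_j(w)=\prod_n\big(1-2^{-j}(1-e^{-w_n})\big),\qquad 1-2^{-j}m(w)\le \zeta_j(w)\le e^{-2^{-j}m(w)} .$$

In particular, $1\le Z(w)\le1+aJ\le2$.

Encode $w$ by $c=\#\{j\in[J]:2^j<m(w)\}$, which takes at most $J+1$ values. Let $f_c$ be the indicator of the point $0$ together with the levels $j>c$, and decode $c$ as $q_c\propto f_c\,\pi_0$. Since $0<e^{\mathcal L(w)}\le1$,

$$\|e^{\mathcal L(w)}-f_c\|_{L^1(\pi_0)}=a\sum_{j\le c}\zeta_j(w)+a\sum_{j>c}(1-\zeta_j(w))\le a\sum_{i\ge0}e^{-2^i}+2a\le3a .$$

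Both functions have integral at least $1$, so $H^2(q_c,\pi_w)\le\mathrm{TV}(q_c,\pi_w)\le3a=\delta$.

Now let $E=\Theta\setminus\{0\}$. Since $m(\mathbf 1)\ge2^{J-1}$,

$$\pi(E)\le a\sum_{j\le J}e^{-2^{J-1-j}}\le2a.$$

If $\|w\|_0\le\sqrt N$, then $m(w)\le2^{J/2}$, and so

$$\pi_w(E)\ge\frac a2\sum_{J/2<j\le J}\big(1-2^{J/2-j}\big)\ge\frac a2\Big(\frac J2-1\Big)\ge\frac{aJ}8\ge4\pi(E).$$

Consequently,

$$\mathrm{KL}(\pi\|\pi_w)\ge2H^2(\pi,\pi_w)\ge\Big(\sqrt{\pi_w(E)}-\sqrt{\pi(E)}\Big)^2\ge\frac{\pi_w(E)}4\ge\frac{\delta J}{96}.\qquad∎$$
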